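# A Universal Generator with Bounded Amortized Cost for Gibbs Sampling and Hit-and-Run on Log-concave Distributions

Claude

*Autonomous unpublished manuscript*

A short ratio-of-uniforms generator carries out the steps of the Gibbs sampler and of hit-and-run exactly, using only values of an unnormalized density $\pi$ on $\mathbb R^d$. No mode, area or derivative is supplied. Suppose that $\pi$ is log-concave, or more generally that $\pi^{-1/(d+1)}$ is convex, and that the initial distribution has finite relative entropy $H$ with respect to the target. Then $N$ steps take an expected $O(N+H)$ evaluations for hit-and-run, and $O(N+d^{15}H)$ for the Gibbs sampler with systematic or random scan. The initial guess of the scale adds a term that is doubly logarithmic in its error. The constants are absolute, so the amortized cost of a step depends neither on the dimension nor on the distribution. The bounds hold however slowly the chain mixes.

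Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: universal method, changing parameter case, ratio-of-uniforms method, T-concave distributions, Gibbs sampler, hit-and-run, local equilibrium

## 1. INTRODUCTION

Universal generators without an expensive setup are meant for the changing parameter case, in which every variate comes from a new density. The prototype is the algorithm of Devroye [1984] for log-concave densities; Devroye [2026] gives a version with bounded worst-case time. Leydold [2001] treats the larger class of *T-concave* densities, those for which $f^{-1/2}$ is convex.

**Theorem 1 (Leydold 2001).** *Let $f$ be a multiple of a T-concave density. If the mode and $\int f$ are given, a variate can be generated by ratio-of-uniforms with rejection constant 4.*

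Markov chain Monte Carlo is a main source of changing densities. Each step of the Gibbs sampler or of hit-and-run needs one variate from the restriction of a multivariate density to a line. There Theorem 1 does not apply, because neither the mode nor the area is available. The usual remedies are adaptive rejection sampling [Gilks and Wild 1992], with starting points taken from the previous iteration, or a different chain such as the slice sampler [Neal 2003]; see Campbell [2026] for its tuning. The closest guarantees that we know for exact steps are the following.

**Theorem 2 (Chewi et al. 2022).** *Let the eigenvalues of $\nabla^2V$ lie in $[1,\kappa]$. In dimension one, with known mode, the worst-case number of evaluations needed to sample from the unnormalized density $e^{-V}$ is of order $\log\log\kappa$. In dimension $d$, the steps of hit-and-run can be carried out exactly with $O(\log(\kappa d))$ evaluations each, amortized over the run.*

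*Remark 1.* By the first part, no generator is uniformly fast on an isolated density of unknown area. A uniform bound has to exploit the way in which the chain produces its densities.

In this paper we prove such a bound. The current point takes the place of the mode, and the length of the previous step takes the place of the area. We assume that $\pi^{-1/(d+1)}$ is convex. This covers all log-concave densities, including uniform distributions on convex bodies, and the multivariate $t$-distributions with at least one degree of freedom. Apart from a one-time charge for the initial distribution and the initial guess, the expected cost per step is at most an absolute constant (Theorem 4).

The difficult case is the Gibbs sampler, where about $d$ steps pass between two visits to a coordinate and the mixing time can be arbitrarily large. We show that the chain nevertheless spends almost all of a long run close to equilibrium *within the cells of a convex partition*, and that it seldom changes cells (Lemma 7 and Theorem 9). On each cell, the typical step length of a coordinate is determined up to a constant factor.

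We assume exact real arithmetic and count evaluations of the density. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. UNIVARIATE DISTRIBUTIONS

### 2.1 Ratio-of-uniforms

Let $0<\int f<\infty$, and let $g=f^{-1/2}$ be convex with values in $(0,\infty]$. For any $x$, the region
$$\{(v,u):0<u\le\sqrt{f(x+v/u)}\}$$
has area $\frac12\int f$. If $(V,U)$ is uniform on it, then $x+V/U$ has density $f/\int f$ [Kinderman and Monahan 1977].

Bounding $g$ by its chord between two points and integrating gives
$$|y-y'|\sqrt{f(y)f(y')}\le\int f. \tag{1}$$
This is the inscribed triangle of Leydold [2001]. It shows that $f$ is bounded. We define the *width* of $f$ and the *deficit* of a point $x$ by
$$s=\frac{\int f}{\sup f},\qquad \xi=\log\frac{\sup f}{f(x)}.$$

### 2.2 A rectangle without mode and area

Given $x$ with $f(x)>0$, call $r>0$ *short* if $\min(g(x-r),g(x+r))\le\frac54g(x)$. Every positive number below a short one is short. Starting from a guess $h$, we look for $r=2^kh$, $k\in\mathbb Z$, such that $r$ is short and $2r$ is not. Testing $k=0,\pm1,\pm2,\pm4,\dots$ and then bisecting takes $O(1+\log(1+|k|))$ evaluations. This is unbounded search [Bentley and Yao 1976]; Chewi et al. [2022] also bisect on the exponent.

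**Algorithm ROUSTEP**

**Require:** T-concave $f$, point $x$ with $f(x)>0$, guess $h>0$.

```
    /* Setup */
 1: loop
 2:    Starting from h, find a short r such that 2r is not short.
 3:    Choose e in {-1,+1} with g(x + e r) <= (5/4) g(x).
 4:    if g(x + e r/2) >= (7/8) g(x) then exit loop.
 5:    x <- x + e r/2,  h <- r.
    /* Generator */
 6: repeat
 7:    Draw (V,U) uniformly from (-8r/g(x), 8r/g(x)) x (0, 2/g(x)).
 8:    Y <- x + V/U.
 9: until U^2 <= f(Y).
10: return Y.
```

**Theorem 3.** *The output of ROUSTEP has density $f/\int f$. If $\xi$ is the deficit of the initial point, the expected number of evaluations is at most*
$$C\bigl(1+\xi+\log(1+|\log(h/s)|)\bigr). \tag{2}$$

*Proof.* Consider first the state at the end of the setup. By affine changes we may assume $x=0$, $er=1$ and $g(0)=1$. Then
$$g(1)\le\tfrac54,\qquad g(\tfrac12)\ge\tfrac78,\qquad g(\pm2)>\tfrac54.$$
A convex function lies above the extensions of its secants. We use the secant over $[0,1]$ on $[-2,0]$, the secant over $[\frac12,1]$ on $[0,\frac12]$, and the secant over $[0,\frac12]$ on $[\frac12,2]$. This gives $g\ge\frac12$ on $[-2,2]$. For $|y|\ge2$ we have $g(y)\ge1+|y|/8$.

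Hence $1/g(y)\le2$ and $|y|/g(y)\le8$ everywhere, and the rectangle in step 7 contains the ratio-of-uniforms region. The rectangle has area 32. By (1) the region has area at least $2/5$. So the output is exact, and the rejection constant is at most 80.

For the setup, let $J=\{g\le\frac54g(x)\}$, so that $r\le|J|\le4r$. The length $l(a)$ of $\{g\le a\inf g\}$ is non-negative, increasing and concave for $a>1$. Therefore
$$s=\int_1^\infty 2a^{-3}l(a)\,da\le l(\tfrac54)\int_1^\infty2a^{-3}\bigl(1+4(a-1)\bigr)\,da=5\,l(\tfrac54).$$
Also $f\ge\frac{16}{25}f(x)$ on $J$. In every round, then,
$$s/5\le|J|\le2se^{\xi}.$$
Step 5 multiplies $f(x)$ by more than $(8/7)^2$, so there are at most $1+4\xi$ rounds. The first search costs at most (2). The intervals $J$ are nested, so the quantities $|\log(r/h)|$ of all later searches add up to at most $C(1+\xi)$. ∎

## 3. MULTIVARIATE DISTRIBUTIONS

### 3.1 The samplers

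Put $n=d+1$. From now on $0<\int\pi<\infty$, and
$$G=\pi^{-1/n}\ \text{ is convex, with values in }(0,\infty]. \tag{3}$$
For the analysis we may assume that $\{\pi>0\}$ is open and that $\int\pi=1$.

Step $t$ of a sampler chooses a direction $\theta_t$ independently of the past. It draws $y_t$ with density proportional to
$$f_t(y)=\pi(X_{t-1}+y\theta_t)$$
and sets $X_t=X_{t-1}+y_t\theta_t$. For *hit-and-run*, $\theta_t$ is standard normal. For the *Gibbs sampler*, $\theta_t$ is the unit vector of a coordinate $i_t$. This coordinate runs cyclically through $1,\dots,d$ (systematic scan) or is uniformly distributed (random scan).

Since $G^{n/2}$ is convex, $f_t$ is T-concave. We generate $y_t$ by ROUSTEP with $x=0$ and the following guess $h_t$:

- for hit-and-run, $h_t=|y_{t-1}|$;
- for the Gibbs sampler, $h_t=|y_a|$, where $a$ is the previous update of the same coordinate.

If there is no such earlier step, an arbitrary positive *initial guess* is used. The guess does not affect the law of $y_t$, so the chain is simulated exactly.

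Let $s_t$ be the width of $f_t$, and $\xi_t$ the deficit of the point $0$. Let $\mu_t$ be the law of $X_t$. Define
$$H=\mathrm{KL}(\mu_0\,\|\,\pi),\qquad K=\mathbb E\sum\log\bigl(1+|\log(h_t/s_t)|\bigr).$$
The sum runs only over the steps that use an initial guess: one step for hit-and-run, and at most $d$ for the Gibbs sampler.

**Theorem 4.** *Assume (3) and $H<\infty$. For every $N\ge1$, the expected number of evaluations in the first $N$ steps is at most*
$$C\,(N+H+K) \tag{4}$$
*for hit-and-run. For the Gibbs sampler with systematic or random scan it is at most*
$$C\,\bigl(\min\{\,N+d^{15}H,\ \ N\log(d+1)+H\,\}+K\bigr). \tag{5}$$

The proof occupies the rest of this section and §§4–5.

### 3.2 Concave functions vary little

We lift $\pi$ to the open convex set
$$\Gamma=\{(x,w):w>G(x)\},\qquad d\omega=n\,w^{-n-1}\,dx\,dw.$$
Under the probability measure $\omega$, the point $x$ has density $\pi$. Given $x$, the *level* $\lambda=w^{-n}$ is uniform on $(0,\pi(x))$. Attaching a level in this way to a point with law $\mu$ gives a law $\hat\mu$ on $\Gamma$. We attach conditionally independent levels to the states of the chain and write $Z_t=(X_t,w_t)$. They are used only in the analysis.

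The projective map
$$\Phi(x,w)=(x/w,\,1/w)=(v,u)$$
preserves convex sets. It takes $\omega$ to the uniform distribution on the multivariate ratio-of-uniforms region [Wakefield et al. 1991]. Condition (3) says that this region is convex; compare Leydold [2000] and Karawatzki et al. [2005]. Having finite positive volume, the region is bounded. So $\pi$ is bounded and decays at least like $|x|^{-n}$, and every $f_t$ is integrable.

The next lemma adapts a classical fact of the type proved by Berwald [1947].

**Lemma 5.** *Let $1\le k\le d$. Let $\Omega\subset\mathbb R^k\times(0,\infty)$ be convex and carry a probability density proportional to $w^{-n-1}$. For every positive concave function $\psi$ on $\Omega$ there is a $\sigma>0$ such that*
$$\mathbb P\bigl(|\log(\psi/\sigma)|>a\bigr)\le4e^{-a/2}\qquad(a>0). \tag{6}$$

*Proof.* The image measure under $\Phi$ has density proportional to $u^{d-k}$ on a convex set, so it is log-concave. Let $\varphi$ be positive and concave on this set, with median $m$. The function $S(b)=\mathbb P(\varphi\ge b)$ is log-concave [Prékopa 1973], and $S(0)=1$. For $0<\varepsilon<1$ it follows that
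$$S(\varepsilon m)\ge2^{-\varepsilon}\ge1-\varepsilon,\qquad S(m/\varepsilon)\le2^{-1/\varepsilon}\le\varepsilon.$$
Thus $\mathbb P(|\log(\varphi/m)|>a/2)\le2e^{-a/2}$. Apply this to the two concave functions $u\,\psi(v/u,1/u)$ and $u$, whose quotient is $\psi$. ∎

For $z=(x,w)\in\Gamma$, the *slice* $\{y:G(x+y\theta)<w\}$ is a bounded open interval containing $0$. Let $L_\theta(z)$ be its length, and $D_\theta(z)$ the distance from $0$ to its nearer end. The distance to either end is concave in $z$. Hence $L_\theta$ and $D_\theta$ are positive concave functions on $\Gamma$.

### 3.3 One step out of equilibrium

Let $P_\theta$ be the Markov kernel of a step in direction $\theta$, and put
$$\Delta_t=\mathrm{KL}(\mu_{t-1}\|\pi)-\mathrm{KL}(\mu_t\|\pi).$$
Then $\Delta_t\ge0$ and $\sum_t\Delta_t\le H$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mu\|\mu P_\theta)=\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu P_\theta\|\pi).$$
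By convexity of relative entropy,
$$\mathbb E\,\mathrm{KL}(\mu_{t-1}\,\|\,\mu_{t-1}P_{\theta_t})\le\Delta_t. \tag{7}$$
We also use the entropy inequality
$$\mathbb E_\nu F\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^F. \tag{8}$$

**Lemma 6.** *Let $\psi$ be positive and concave on $\Gamma$. Each of the following has expectation at most $C(1+\Delta_t)$:*
$$\xi_t,\quad \Bigl|\log\frac{|y_t|}{s_t}\Bigr|,\quad \Bigl|\log\frac{L_{\theta_t}(Z_t)}{s_t}\Bigr|,\quad \Bigl|\log\frac{D_{\theta_t}(Z_{t-1})}{s_t}\Bigr|,\quad n\Bigl|\log\frac{w_t}{w_{t-1}}\Bigr|,\quad \Bigl|\log\frac{\psi(Z_t)}{\psi(Z_{t-1})}\Bigr|.$$

*Proof.* Fix $\theta_t=\theta$, and suppose first that $X_{t-1}$ has law $\mu_{t-1}P_\theta$ instead of $\mu_{t-1}$. Given the line through $X_{t-1}$, the points $Z_{t-1}$ and $Z_t$ are then independent and identically distributed. We claim that each of the six quantities satisfies $\mathbb P(F>a)\le Ce^{-a/C}$.

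Normalize the density $f$ on the line, and rescale the levels accordingly. Each pair (position, level) is uniform below the graph of $f$. The density of the level on $(0,1/s)$ is the slice length $L(\lambda)$. We have $L(\lambda)\le1/\lambda$, and (1) gives $L(\lambda)\le2\sqrt{s/\lambda}$. Hence
$$\mathbb P(s\lambda\le\varepsilon)\le4\sqrt\varepsilon,\qquad \mathbb P(L\le\varepsilon s)\le\varepsilon,\qquad L/s\le1/(s\lambda).$$

These bounds prove the claim for the third quantity. They prove it for the first and fifth because $\xi\le\log(1/(s\lambda))$, and because $n|\log(w_t/w_{t-1})|$ is the absolute logarithm of the ratio of the two levels. For the fourth, $D/L$ is uniform on $(0,\frac12)$. For the second, $|y_t|$ is at most the larger of the two slice lengths, and $\mathbb P(|y_t|\le\varepsilon s)\le2\varepsilon$. For the sixth, apply Lemma 5 with $k=1$ to the part of $\Gamma$ above the line.

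The true law of $(Z_{t-1},Z_t)$ given $\theta$ has relative entropy $\mathrm{KL}(\mu_{t-1}\|\mu_{t-1}P_\theta)$ with respect to the law just considered. Apply (8) to a small absolute multiple of $F$, average over $\theta$, and use (7). ∎

## 4. HIT-AND-RUN

*Proof of (4).* For standard normal $\theta$, define
$$\psi(z)=\exp\mathbb E_\theta\log D_\theta(z).$$
This is a variant of the step size function of Lovász [1999]. As a geometric mean of positive concave functions, it is concave.

For fixed $z$, the map $\theta\mapsto1/D_\theta(z)$ is a norm. By Latała [1999], every norm of a log-concave random vector satisfies $\mathbb E\|\theta\|\le C\exp\mathbb E\log\|\theta\|$. So $\log(\psi(z)/D_\theta(z))$ has mean zero, and its exponential has mean at most $C$. Its absolute value therefore has mean at most $C$.

Since $\theta_t$ is independent of $Z_{t-1}$, Lemma 6 gives
$$\mathbb E\,|\log(s_t/\psi(Z_{t-1}))|\le C(1+\Delta_t).$$
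Now write
$$\frac{h_{t+1}}{s_{t+1}}=\frac{|y_t|}{s_t}\cdot\frac{s_t}{\psi(Z_{t-1})}\cdot\frac{\psi(Z_{t-1})}{\psi(Z_t)}\cdot\frac{\psi(Z_t)}{s_{t+1}}.$$
By Lemma 6 again, $\mathbb E|\log(h_{t+1}/s_{t+1})|\le C(1+\Delta_t+\Delta_{t+1})$ and $\mathbb E\xi_t\le C(1+\Delta_t)$. Apply Theorem 3 conditionally on the past, and sum over $t$. ∎

## 5. THE GIBBS SAMPLER

Write $L_i$ and $P_i$ for $L_\theta$ and $P_\theta$ in the $i$th coordinate direction. The guess for a coordinate is about $d$ steps old. Lemma 6 allows its logarithm to be off by order $d$, which costs order $\log d$ evaluations. In equilibrium, Lemma 5 with $\Omega=\Gamma$ would remove this loss. But the time to reach equilibrium is not bounded in terms of $d$ and $H$, as a highly correlated bivariate normal distribution shows. We therefore apply Lemma 5 to smaller convex sets.

### 5.1 A random partition

We use random cuts, as is common for decompositions of metric spaces [Bartal 1996], and let the chords of each piece decide when to stop. The partition is independent of the chain and is never computed.

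Put $\Lambda=n^{1/4}$, and let $\zeta$ be uniform on $(0,1)$. Divide the $w$-axis into the *bands*
$$[\Lambda^{k+\zeta},\Lambda^{k+1+\zeta}),\qquad k\in\mathbb Z.$$
Fix a band $I$. The part of $\Gamma$ in this band is bounded, so its projection lies in some half-open, axis-parallel box in $\mathbb R^d$. Starting with this box, proceed recursively.

For a box $Q$ with sides $a_1,\dots,a_d$, let $\Omega=\Gamma\cap(Q\times I)$. Discard $Q$ if $\Omega$ is empty. Otherwise let $\ell_i$ be the supremum of the lengths of segments in $\Omega$ parallel to the $i$th axis.

- If $a_i\le n^2\ell_i$ for all $i$, declare $\Omega$ a *cell*.
- Otherwise take the first $i$ with $a_i>n^2\ell_i$. Cut that side at a uniform point of its middle third, and continue with both parts.

A given $z\in\Gamma$ is involved in only finitely many cuts. Indeed, $\Gamma$ is open, so $\ell_i=a_i$ as soon as the $i$th side of the box containing $z$ is small enough. The cells therefore form a countable partition of $\Gamma$ into convex sets with non-empty interior.

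**Lemma 7.** *Let $(x,w),(x',w')\in\Gamma$, where $x$ and $x'$ differ in at most one coordinate. The probability that these points lie in different cells is at most*
$$\frac{9}{n^2}+\frac{4\,|\log(w/w')|}{\log n}.$$

*Proof.* The second term bounds the probability of different bands. Suppose the band is the same, and let the points differ by $\delta$ in coordinate $i$.

As long as both lie in one box, convexity at height $\max(w,w')$ gives $\ell_i\ge\delta$. Only a cut of side $i$ can separate them. Such a cut requires $a_i>n^2\delta$, and it separates them with conditional probability at most $3\delta/a_i$. Each cut multiplies $a_i$ by at most $2/3$. These conditional probabilities therefore add up to at most $(3/n^2)\sum_{j\ge0}(2/3)^j=9/n^2$. ∎

### 5.2 Local equilibrium

We need an $L^1$ Poincaré inequality for coordinate moves on a cell. For uniform distributions on rounded convex bodies, polynomial conductance or spectral gap bounds for such moves are known [Laddha and Vempala 2021; Narayanan et al. 2023; Kook and Vempala 2026]. We give a direct proof for our weighted cells. Like Narayanan et al., we treat the boundary scale by scale.

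We use the following theorem of Acosta and Durán [2004]. On a bounded convex domain of diameter $\rho$, every $F\in W^{1,1}$ with mean $c$ satisfies
$$\int|F-c|\le\frac\rho2\int|\nabla F|. \tag{9}$$

**Lemma 8.** *Let $\Omega$ be a cell. Let $q,q_1,\dots,q_d$ be Borel functions of $x$ that are $\omega$-integrable on $\Omega$, where $q_i$ does not depend on $x_i$. Then*
$$\inf_c\int_\Omega|q-c|\,d\omega\le Cn^5\sum_{i=1}^d\int_\Omega|q-q_i|\,d\omega.$$

*Proof.* Put $\epsilon_i=|q-q_i|$ and $\epsilon=\sum_i\epsilon_i$. Changing $w$ does not change $q$. If $z$ and $z'$ differ only in $x_i$, then
$$|q(z)-q(z')|\le\epsilon_i(z)+\epsilon_i(z'). \tag{10}$$

*Normalization.* For each $i$, the cell contains a segment of length $a_i/(2n^2)$ in direction $i$. Let $b$ be its extent in the $w$-direction. Since $\Gamma$ is an epigraph, the cell also contains a vertical segment of length $b/2$. By convexity it contains the Minkowski average of these $n$ segments, which is a box.

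Move the origin to the center of this box, and divide the coordinates by $a_1,\dots,a_d,b$. In the new coordinates $z$,
$$(-r,r)^n\subset\Omega\subset[-1,1]^n,\qquad r=\frac1{4n^3}.$$
The logarithm of the density of $\omega$ depends only on $z_n$ and has Lipschitz constant at most $(n+1)\Lambda$.

Let $\|\cdot\|_\Omega$ be the gauge of $\Omega$. It is $(1/r)$-Lipschitz for the maximum norm. Set
$$\tau(z)=-\log\|z\|_\Omega,\qquad \gamma=n+(n+1)\Lambda,\qquad t_0=\frac1{8\gamma}.$$

*The core.* Let $\Omega_0=\{\tau\ge t_0\}$ and $\alpha=rt_0/2$. Let $\bar q$ be the average of the translates of $q$ by vectors in $[-\alpha,\alpha]^d$. These translations map $\Omega_0$ into $\Omega$ and preserve $\omega$. Changing one coordinate at a time and using (10) gives
$$\int_{\Omega_0}|q-\bar q|\,d\omega\le2\int_\Omega\epsilon\,d\omega.$$
The weak derivative $\partial_i\bar q$ is the difference of the averages of $q$ over two opposite faces of the cube, divided by $2\alpha$. So (10) also gives
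$$\int_{\Omega_0}|\partial_i\bar q|\,d\omega\le\frac1\alpha\int_\Omega\epsilon_i\,d\omega.$$

Let $w_*$ be the lower end of the band, and substitute $u=w_*/w$ and $v=u\,(z_1,\dots,z_d)$. This maps $\Omega_0$ onto a convex set of diameter at most $2\sqrt n$, and $\omega$ to a multiple of Lebesgue measure. Since $u\ge1/\Lambda$ and $|z_i|\le1$, the gradient of $\bar q(v/u)$ has length at most $2\Lambda\sum_i|\partial_i\bar q|$. By (9) there is a constant $c$ with
$$\int_{\Omega_0}|q-c|\,d\omega\le\Bigl(2+\frac{2\sqrt n\,\Lambda}{\alpha}\Bigr)\int_\Omega\epsilon\,d\omega\le Cn^5\int_\Omega\epsilon\,d\omega. \tag{11}$$

*The boundary layers.* For $0<t\le t_0$ define
$$S(t)=\{t\le\tau<2t\},\qquad J(t)=\int_{S(t)}|q-c|\,d\omega.$$
The two maps $z\mapsto e^{-jt}z$, $j=1,2$, send $S(t)$ onto disjoint sets whose union is $S(2t)$. Carry out either map in $m=\lceil16/r\rceil$ rounds. In each round, multiply the coordinates one at a time by $e^{-jt/m}$.

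Every intermediate point is within $rt/8$, in the maximum norm, of a point with $t\le\tau<4t$. It therefore lies in $\{t/2\le\tau\le5t\}\subset\Omega$. Every intermediate map is linear and injective. Taking the Jacobian and the change of density together, it multiplies $\omega$-measures by at least $e^{-2t\gamma}>3/4$. Hence (10) gives
$$\int_{S(t)}|q(z)-q(e^{-jt}z)|\,d\omega\le R(t):=\frac{8m}3\int_{\{t/2\le\tau\le5t\}}\epsilon\,d\omega.$$
Adding the contributions of the two images, we get $J(2t)\ge\frac32\,(J(t)-R(t))$, that is,
$$J(t)\le\tfrac23J(2t)+R(t).$$

Sum this over $t=t_0/2,\,t_0/4,\dots$. The sum of the $J(t)$ is finite, and each point lies in at most four of the sets defining $R(t)$. Thus
$$\int_{\Omega\setminus\Omega_0}|q-c|\,d\omega\le2J(t_0)+Cn^3\int_\Omega\epsilon\,d\omega.$$
Since $S(t_0)\subset\Omega_0$, the lemma follows from (11). ∎

Let $\omega_\Omega$ be $\omega$ conditioned on $\Omega$, and let $\|\cdot\|_1$ be the $L^1$ distance between measures.

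**Theorem 9.** *Assume (3). For every outcome of the partition and every law $\mu$ that has a density with respect to $\pi$,*
$$\Bigl\|\hat\mu-\sum_\Omega\hat\mu(\Omega)\,\omega_\Omega\Bigr\|_1\le Cn^5\,\eta(\mu),\qquad \eta(\mu)=\sum_{i=1}^d\|\mu-\mu P_i\|_1. \tag{12}$$
*For the Gibbs sampler with either scan and $H<\infty$, the numbers $\eta_t=\eta(\mu_{t-1})$ satisfy*
$$\sum_{t\ge1}\eta_t^2\le8d^4H. \tag{13}$$

*Proof.* Let $q$ and $q_i$ be the densities of $\mu$ and $\mu P_i$ with respect to $\pi$. Then $q_i$ can be chosen not to depend on $x_i$. Replacing $c$ in Lemma 8 by the mean of $q$ over the cell loses at most a factor 2. Summing over the cells gives (12).

For random scan, Pinsker's inequality and (7) give $\eta_t^2\le2d^2\Delta_t$.

For systematic scan, each $i$ is updated at some time $k\in\{t,\dots,t+d-1\}$, and then $\mu_kP_i=\mu_k$. By Pinsker's inequality and (7),
$$\|\mu_{t-1}-\mu_{t-1}P_i\|_1\le2\|\mu_{t-1}-\mu_k\|_1\le2\sum_{j=t}^{t+d-1}\sqrt{2\Delta_j}.$$
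Thus $\eta_t^2\le8d^3\sum_{j=t}^{t+d-1}\Delta_j$. Summing over $t$ gives (13). ∎

*Remark 2.* At all but $Cd^{14}H/\varepsilon^2$ times, the law of the lifted chain is within $\varepsilon$ of a mixture of the $\omega_\Omega$. The weights of the mixture can still be far from their equilibrium values. Deducing local equilibrium from small entropy production goes back to Guo et al. [1988]. For its use with slowly mixing samplers, see Balasubramanian et al. [2022] and Liu et al. [2024].

### 5.3 The cost of the Gibbs sampler

*Proof of (5).* Call $(a,b)$ a *pair* if $a<b\le N$ are consecutive updates of the same coordinate. Put $Y_t=\log L_{i_t}(Z_t)$. For a pair,
$$|\log(h_b/s_b)|\le|Y_a-Y_b|+\bigl|\log(|y_a|/s_a)\bigr|+|Y_a-\log s_a|+|Y_b-\log s_b|.$$
Each time belongs to at most two pairs. By Theorem 3 and Lemma 6, the expected cost is at most
$$C\Bigl(N+H+K+\mathbb E\sum_{\rm pairs}\log(1+|Y_a-Y_b|)\Bigr). \tag{14}$$

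Let $M=\log(1+n)$ and $\chi(y)=\min(\log(1+y),M)$. The function $\chi$ is increasing and subadditive, and
$$\log(1+y)\le\chi(y)+y/n.$$
Lemma 6 with $\psi=L_i$ gives
$$\mathbb E\sum_{\rm pairs}\frac{|Y_a-Y_b|}{n}\le\frac1n\sum_{t=1}^N\sum_{i=1}^d\mathbb E\Bigl|\log\frac{L_i(Z_t)}{L_i(Z_{t-1})}\Bigr|\le C(N+H). \tag{15}$$
Since $\chi\le M$, this proves the second bound in (5).

For the first bound, let $\sigma_i(\Omega)$ be the constant of Lemma 5 for the function $L_i$ on the cell $\Omega$. Let $\Omega_t$ be the cell containing $Z_t$, and put
$$W_t=\chi\bigl(|Y_t-\log\sigma_{i_t}(\Omega_t)|\bigr).$$
For every pair,
$$\chi(|Y_a-Y_b|)\le W_a+W_b+M\,\mathbf 1\{\Omega_a\ne\Omega_b\}. \tag{16}$$

Each step lies in at most $d$ of the intervals $(a,b]$. By Lemmas 7 and 6,
$$M\,\mathbb E\sum_{\rm pairs}\mathbf 1\{\Omega_a\ne\Omega_b\}\le Md\sum_{t=1}^N\Bigl(\frac9{n^2}+\frac{C(1+\Delta_t)}{n\log n}\Bigr)\le C(N+H). \tag{17}$$

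Finally, condition on the partition and on $i_t=i$. Then $Z_t$ has the lifted law of $\mu_{t-1}P_i$, which is within $\eta_t$ of $\hat\mu_{t-1}$. By (12), it is within $Cn^5\eta_t$ of a mixture of the measures $\omega_\Omega$. Under any such mixture, $W_t$ has mean at most 8 by (6). Since $0\le W_t\le M$,
$$\mathbb EW_t\le8+CMn^5\eta_t\le C\,(1+M^2n^{10}\eta_t^2).$$
By (13) and $M^2\le n$,
$$\sum_{t=1}^N\mathbb EW_t\le C(N+d^{15}H). \tag{18}$$
Combining (14)–(18) proves the first bound in (5) and completes the proof of Theorem 4. ∎

## 6. COMPUTATIONAL CONSEQUENCES

A fixed starting point has $H=\infty$. It suffices to start at a random point of a small cube, and then all terms become explicit.

**Corollary 10.** *Let $\pi$ satisfy (3) and have finite positive integral. Suppose that $\pi\ge p>0$ on a cube of side $2h$. Start uniformly in the concentric cube of side $h$, use $h$ for every initial guess, and put*
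$$B=\log\frac{\int\pi}{p\,h^d}.$$
*Then $N$ steps take at most $C(N+B)$ expected evaluations for hit-and-run, and at most $C(N+d^{15}B)$ for the Gibbs sampler with either scan.*

*Proof.* Normalize so that $\int\pi=1$. Clearly $H\le B$ and $B\ge d\log2$. It suffices to show that each step with an initial guess contributes at most $CB$ to $K$.

Fix a unit vector $\theta$. Consider the points of $\Gamma$ that lie above the small cube and have level $\lambda\in(p/2,p)$. They have $\omega$-measure $e^{-B}/2$, and $L_\theta\ge h$ at each of them.

For these levels, the convex set $\{\pi>\lambda\}$ has volume at most $2e^Bh^d$. Take a point of this set at distance $\rho$ from the center in the maximum norm. With a central section of the large cube it spans a pyramid of volume $\rho(2h)^{d-1}/d\ge\rho h^{d-1}$. Hence $\rho\le2e^Bh$ and $L_\theta\le4\sqrt d\,e^Bh$.

Let $\sigma_\theta$ be the constant of Lemma 5 for $L_\theta$ on $\Gamma$. By (6), one of the points considered satisfies $|\log(L_\theta/\sigma_\theta)|\le2B+5$. Therefore $|\log(\sigma_\theta/h)|\le CB$.

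Now condition on all directions, and consider a step $t$ in direction $\theta$. The law of $Z_t$ has relative entropy at most $H$ with respect to $\omega$. So (6) and (8) give $\mathbb E|\log(L_\theta(Z_t)/\sigma_\theta)|\le C(1+H)$. Given $X_{t-1}$, the tail bound in the proof of Lemma 6 applies to $Z_t$, so $\mathbb E|\log(L_\theta(Z_t)/s_t)|\le C$. Together, $\mathbb E|\log(h/s_t)|\le CB$. For hit-and-run, rescaling the direction adds only $\mathbb E|\log|\theta_t||\le CB$. ∎

*Remark 3.* In the setting of Theorem 2, center the cube at the mode of $\pi$ and take $h=\kappa^{-1/2}$. Then $B\le Cd\log(2\kappa)$. So $N$ exact steps of hit-and-run cost $O(N+d\log(2\kappa))$ evaluations, compared with $O(N\log(\kappa d))$ from Theorem 2. For a convex body of diameter $R$ that contains a given cube of side $2h$, they cost $O(N+d\log(R/h))$ membership tests.

*Remark 4.* Besides the state, the Gibbs sampler stores one number per coordinate, and hit-and-run stores a single number. The simulation is exact whenever the univariate densities $f_t$ are T-concave with finite positive integral. The joint condition (3) is needed only for our bound on the cost.

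We have not optimized the constants and report no timings. An implementation would replace the rectangle by the secant hat through all points evaluated so far, as in Gilks [1992], which can only lower the rejection constant. We do not know whether the factor $d^{15}$ in the one-time term of (5) can be removed.
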